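# Adaptive Monte Carlo Metropolis-Hastings under Bounded Likelihood Ratios: Exactness, a Central Limit Theorem and the Optimal Variance per Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive Monte Carlo Metropolis-Hastings (AMCMH) algorithm of Liang and Song reuses auxiliary samples to estimate an intractable normalizing constant. We show that, in the form presented by Liang (2011), it need not be ergodic for the posterior, and we replace its estimate by one bridge sampling update per block of iterations. We assume bounded likelihood ratios and a Doeblin condition on the exact Metropolis-Hastings moves; both follow from the original assumptions. The new algorithm is ergodic with an explicit rate. For bounded functions it satisfies a strong law and a $\sqrt n$ central limit theorem with explicit variance. We then prove a local asymptotic minimax lower bound on the mean squared error per simulation, valid for all procedures that access the base measure of the model only through exact draws. If the parameter space is compact and the energy is continuous in the parameter, uniformly in the data, the new algorithm tuned by a pilot run attains this bound, including its constant.

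## The problem

Let $x$ be an observation from the model

$$f(y|\theta)=\frac{g(y,\theta)}{\kappa(\theta)},\qquad g=e^{-U},\qquad \kappa(\theta)=\int g(y,\theta)\,\mu(dy),\qquad y\in\mathcal X,\ \theta\in\Theta,$$

where $\mathcal X$ and $\Theta$ are standard Borel spaces and $\mu$ is $\sigma$-finite. We can evaluate $g$ but not $\kappa$. For a prior with positive density $\pi_0$, the posterior is $\pi(\theta)\propto g(x,\theta)\pi_0(\theta)/\kappa(\theta)$. The goal is to compute $\pi(h)$ for a measurable $h$ with $|h|\le1$, using few simulations from the model.

For a bounded measurable $s$ on $\mathcal X$, let $Fs(\theta)$ and $\mathrm{Var}_\theta(s)$ be its mean and variance under $f(\cdot|\theta)$, and put $L(s)=\mathrm{Cov}_\pi(h,Fs)$. For a probability $\xi$ on $\Theta$, called a *design*, put $I_\xi(s)=\int \mathrm{Var}_\theta(s)\,\xi(d\theta)$. With $0/0=0$, define

$$V_\xi(h)=\sup_s\frac{L(s)^2}{I_\xi(s)},\qquad V_*(h)=\sup_s\frac{L(s)^2}{\sup_\theta \mathrm{Var}_\theta(s)}.\tag{1}$$

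The main theorem of Liang (2011) asserts that AMCMH is ergodic and obeys a weak law of large numbers. Theorem 1 below shows that the algorithm must be changed for this to hold. For the changed algorithm, under bounded likelihood ratios and a Doeblin condition, we prove the following.

- It is ergodic and obeys a strong law and a central limit theorem. With $m$ simulations per iteration and limiting design $\xi$, its asymptotic variance is $\sigma_P^2(h)+V_\xi(h)/m$, where $\sigma_P^2(h)$ is that of exact Metropolis-Hastings (Theorem 6). No smoothness in $\theta$ is needed.
- No procedure that accesses $\mu$ only through $N$ exact simulations has local minimax mean squared error below $(V_*(h)-o(1))/N$ (Theorem 7).
- Under an additional compactness and continuity condition, the algorithm with a pilot run attains $V_*(h)/N$ to first order (Theorem 8).

*Liang, F. (2011). An adaptive Monte Carlo Metropolis-Hastings algorithm for Bayesian inference of spatial autologistic models. Talk at Adap'skiii, based on a manuscript of Liang and Song (2010).*

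## Exchange and MCMH Algorithms

The exchange algorithm of Murray et al. (2006), which follows Møller et al. (2006), cancels $\kappa$ with one exact draw per iteration. The MCMH algorithm of Liang and Jin (2013) estimates the ratio of normalizing constants from a batch of draws, and is in general biased for a fixed batch size. Neither accumulates information about $\kappa$.

*Møller et al. (2006), Biometrika 93, 451-458. Murray, Ghahramani and MacKay (2006), Proc. 22nd UAI. Liang and Jin (2013), Neural Computation 25, 2199-2234.*

## Adaptive Algorithms

Atchadé et al. (2013) prove a strong law for a sampler that learns $\kappa$ during the run. Liang et al. (2016) prove ergodicity and a weak law for the adaptive exchange algorithm. Atchadé (2010) and Fort et al. (2014) give central limit theorems in which a changing stationary distribution adds a variance term.

The closest quantitative work is by Hofstadler and Rudolf (2026), who adapt increasingly rarely, following Chimisov et al. (2018). Their bound adds up the errors of the successive approximate targets. When the mean squared error of each target is of the order of the reciprocal block length, their Corollary 3.3 gives mean squared error $O(n^{-1/2})$ after $n$ iterations. We obtain order $n^{-1}$ in that regime, with the exact constant. We know of no earlier result that identifies the optimal constant for posterior expectations or gives an adaptive chain that attains it.

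*Atchadé (2010), Ann. Appl. Probab. 20, 841-868. Atchadé, Lartillot and Robert (2013), Braz. J. Probab. Stat. 27, 416-436. Fort, Moulines, Priouret and Vandekerkhove (2014), Bernoulli 20, 457-485. Liang, Jin, Song and Liu (2016), JASA 111, 377-393. Chimisov, Łatuszyński and Roberts (2018), arXiv:1801.09309. Hofstadler and Rudolf (2026), arXiv:2606.30018.*

## Bridge Sampling

Our update is one step of the fixed-point iteration for the estimator of Vardi (1985), the multi-sample form of bridge sampling (Meng and Wong, 1996). Liang (2011) suggested trying bridge sampling in AMCMH. For finitely many fixed sampling distributions, efficiency of this estimator is classical (Gill et al., 1988). Treating $\mu$ as the unknown is the viewpoint of Kong et al. (2003).

Online versions on a finite grid are due to Tan (2017) and Predescu et al. (2021), and Papaspiliopoulos et al. (2026) estimate a normalizing function from simulations on a grid. The iteration is also Sinkhorn's algorithm, which Mensch and Peyré (2020) run on fresh batches. Here the simulation points may range over a general space, and they are chosen by a chain that itself depends on the estimate.

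*Vardi (1985), Ann. Statist. 13, 178-203. Gill, Vardi and Wellner (1988), Ann. Statist. 16, 1069-1112. Meng and Wong (1996), Statist. Sinica 6, 831-860. Kong, McCullagh, Meng, Nicolae and Tan (2003), JRSS-B 65, 585-618. Tan (2017), JCGS 26, 54-65. Mensch and Peyré (2020), NeurIPS. Predescu et al. (2021), arXiv:2112.05109. Papaspiliopoulos, Stumpf-Fétizon and Weare (2026), arXiv:2602.07148.*

## AMCMH Algorithm

AMCMH stores a batch of $m$ draws from $f(\cdot|\theta_i)$ at each accepted point $\theta_i$. To assess a move from $\theta_t$ to $\vartheta$, it takes the current batch and all batches stored within distance $\eta$ of $\vartheta$. From each it resamples $m_0$ points $z$, with probabilities proportional to $g(z,\vartheta)/g(z,\theta_i)$. The average of $g(z,\theta_t)/g(z,\vartheta)$ then replaces $\kappa(\theta_t)/\kappa(\vartheta)$ in the Metropolis-Hastings (MH) ratio.

With $Q$ the proposal density, the assumptions of Liang (2011) are:

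- $(A_1)$ The exact MH kernel is irreducible and aperiodic, with stationary distribution $\pi$.
- $(A_2)$ $f(x|\theta)\pi_0(\theta)/Q(\vartheta,\theta)$ is bounded.
- $(A_3)$ $\pi_0$ and $g$ are bounded away from $0$ and $\infty$.

We read $(A_3)$ as uniform in both arguments of $g$, and the resampling as being with replacement. The next result concerns the algorithm in the talk; we have not seen the underlying manuscript.

**Theorem 1.** *For all $m,m_0\ge1$ and $\eta>0$ there is a model satisfying $(A_1)$-$(A_3)$, and a set $E$ with $\pi(E)=4/7$, for which AMCMH with exact auxiliary samples has*

$$\limsup_t \Pr(\theta_t\in E)\le\frac{72m}{126m+1}<\frac47 .$$

*Hence both ergodicity for $\pi$ and the weak law fail.*

*Proof.* Take $\mathcal X=\{0,1\}$ with counting measure, $x=1$, $\Theta=[-\eta/2,\eta/2]$ and $E=\{\theta>0\}$. Let the prior and the proposal be uniform. Put $g(y,\theta)=2^y$ on $E$ and $g=1$ off $E$. Then $f(1|\theta)$ is $2/3$ on $E$ and $1/2$ off $E$, so $\pi(E)=4/7$. The assumptions hold, and every stored batch is used.

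A proposal that stays on the same side has ratio $1$. A proposal into $E$ has as its ratio an average of terms $2^{1-z}\ge1$. Both are always accepted. A proposal out of $E$ has as its ratio an average of terms $2^{z-1}\le1$. Given the past, it is accepted with probability $a_t=(1+p_t)/2$, where $p_t$ is the average over stored batches of the probability of resampling a one.

Let $J$ be the number of ones in a batch. For a batch drawn off $E$ that probability is $J/m$, with mean $1/2$. For a batch drawn in $E$ it is $\phi(J/m)$, where $\phi(v)=v/(2-v)$ and $J\sim\mathrm{Bin}(m,2/3)$. Since $\phi(2/3)=1/2$ and $\phi''\ge1/2$ on $[0,1]$, its mean is at least $1/2+1/(18m)$.

The successive batches on each side are i.i.d. Every proposal in $E$ is accepted, so the batches from $E$ make up at least half of the store in the limit. The strong law gives $\liminf a_t\ge a:=3/4+1/(72m)$ almost surely. Thus $w_t=\Pr(\theta_t\in E)$ satisfies

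$$w_{t+1}=\tfrac12(1+w_t)-\tfrac12\mathbb E[a_t1_E(\theta_t)]\le\tfrac12+\tfrac12(1-a)w_t+o(1),$$

and $\limsup w_t\le1/(1+a)$. A weak law for $1_E$ would force the Cesàro means of $w_t$ to tend to $4/7$. ∎

## Bridged AMCMH: Algorithm Setting

- $b_1\le b_2\le\cdots$: the block lengths, with $n_k=b_1+\dots+b_k$ and $n_0=0$.
- $m>0$: the number of simulations per iteration, which may be fractional. Block $k$ uses $N_k=\lceil mb_k\rceil$ simulations.
- $D$: a Markov kernel on $\Theta$ that places the simulations, with design $\xi=\pi D$. The default $D(\theta,\cdot)=\delta_\theta$ simulates along the chain. A constant kernel gives any prescribed design.
- $\hat\kappa_k$: the estimate of $\kappa$, up to a constant factor, used in block $k$.

The proposal $Q(\theta,\cdot)$ may have mass less than one; the missing mass counts as a rejection.

## Bridged AMCMH: Algorithm

Start from any $\theta_0$, with $\hat\kappa_1=g(x,\cdot)$. For $k=1,2,\dots$:

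1. For $t=n_{k-1},\dots,n_k-1$, propose $\vartheta\sim Q(\theta_t,\cdot)$. Put $\theta_{t+1}=\vartheta$ with probability
$$\alpha_k(\theta_t,\vartheta)=1\wedge\frac{\hat\kappa_k(\theta_t)}{\hat\kappa_k(\vartheta)}\,\frac{g(x,\vartheta)\pi_0(\vartheta)Q(\vartheta,\theta_t)}{g(x,\theta_t)\pi_0(\theta_t)Q(\theta_t,\vartheta)},$$
and $\theta_{t+1}=\theta_t$ otherwise.
2. For $i=1,\dots,N_k$, independently draw $\tau_i\sim D(\theta_{n_{k-1}+\lceil ib_k/N_k\rceil},\cdot)$.
3. For $i=1,\dots,N_k$, draw $y_i$ from $f(\cdot|\tau_i)$.
4. Set
$$\hat\kappa_{k+1}(\theta)=\sum_{i=1}^{N_k}\frac{g(y_i,\theta)}{\sum_{j=1}^{N_k}g(y_i,\tau_j)/\hat\kappa_k(\tau_j)}.\tag{2}$$

Only the latest samples are stored. Earlier ones act through $\hat\kappa_k$ in (2). The work is $O(b_k)$ evaluations of $g$ per iteration.

## Bridged AMCMH: On generation of auxiliary samples

Step 3 need not be exact. Let $\mathcal F_k$ be the history before block $k$, and let $\mathcal G_k$ add steps 1 and 2 of that block. Write $\|\nu\|=\sup_{|a|\le1}|\nu(a)|$. We require only that, for a constant $c_0$,

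$$\big\|\mathcal L(y_i\mid\mathcal G_k,y_1,\dots,y_{i-1})-f(\cdot|\tau_i)\mu\big\|\le c_0/b_k.\tag{3}$$

Suppose an inner MCMC sampler is uniformly ergodic, uniformly in $\theta$. Then $\lceil\log^2b_k\rceil$ steps from any starting point give (3), with no need to know its mixing rate.

## Assumptions

Let $\alpha$ and $P$ be the acceptance probability and kernel of exact MH, and let $A(\theta,d\vartheta)=\alpha(\theta,\vartheta)Q(\theta,d\vartheta)$.

- $(B_1)$ $g>0$, and $g(y,\theta)g(y',\theta')\le\Lambda\, g(y,\theta')g(y',\theta)$ for all arguments and some $\Lambda<\infty$.
- $(B_2)$ $A^r(\theta,\cdot)\ge\varepsilon\nu$ for all $\theta$, for some $r\ge1$, $\varepsilon>0$ and probability $\nu$.
- $(B_3)$ The auxiliary samples satisfy (3).
- $(B_4)$ $b_k/k\to\infty$ and $b_{k+1}/b_k\to1$. An example is $b_k=k^2$.

Condition $(A_3)$ implies $(B_1)$. Condition $(A_2)$ gives $Q(\theta,\vartheta)\ge c\pi(\vartheta)$ for some $c>0$, hence $A(\theta,\cdot)\ge c\pi$, which is $(B_2)$. Integrating $(B_1)$ over $y'$ gives

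$$f(y|\theta)\le\Lambda f(y|\theta').\tag{4}$$

Theorems 2-6 assume $(B_1)$-$(B_4)$. The constants $C$, those in $O(\cdot)$, and $\rho\in[1-\Lambda^{-2},1)$ depend only on $\Lambda,r,\varepsilon,c_0,m$ and $(b_k)$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\operatorname{osc}a=\sup a-\inf a$. By $(B_4)$, we have $b_{k+1}\le Cb_k$ and

$$\sum_{j\le k}\rho^{k-j}b_j^{-p}\le Cb_k^{-p}\quad(p=\tfrac12,1),\qquad \frac{k^2}{n_k}\to0,\qquad\frac{b_{k+1}}{n_k}\to0.\tag{5}$$

## Stationarity of the Kernels

Put $\ell_k=\log(\hat\kappa_k/\kappa)$. Each $\hat\kappa_k/\kappa$ is a positive combination of functions $f(y|\cdot)$, so $\operatorname{osc}\ell_k\le\log\Lambda$ by (4). The kernel $P_k$ of block $k$ is the MH kernel for $\pi_k\propto e^{-\ell_k}\pi$, and $\pi_k\le\Lambda\pi$. Let $\xi_k$ be the empirical distribution of the $\tau_i$ in block $k$.

**Theorem 2.** *(a) $\sup_\theta\|P_k^j(\theta,\cdot)-\pi_k\|\le C\rho^j$, and the same holds for $P$ and $\pi$.*

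*(b) Let $a$ be an $\mathcal F_k$-measurable function with $|a|\le1$, and let $w_0,\dots,w_{b_k}\in[0,1]$ be deterministic. Then*

$$\mathbb E\Big[\Big(\sum_jw_j\{a(\theta_{n_{k-1}+j})-\pi_ka\}\Big)^2\Big|\mathcal F_k\Big]\le C\{b_k\pi(a^2)+1\},\tag{6}$$

$$\mathbb E[(\xi_ka-\pi_kDa)^2|\mathcal F_k]\le C\{\xi(a^2)/b_k+b_k^{-2}\}.\tag{7}$$

*Proof.* Since $\alpha_k\ge\alpha/\Lambda$, we have $P_k^r\ge\varepsilon\Lambda^{-r}\nu$. This Doeblin condition gives (a).

Let $a_0=a-\pi_ka$. By Cauchy-Schwarz and (a),

$$(P_k^la_0)^2\le C\rho^l\{P_k^l(a_0^2)+\pi_k(a_0^2)\}.$$

Hence $\pi_k|a_0P_k^la_0|\le C\rho^{l/2}\pi(a^2)$. Also $|a_0P_k^la_0|\le C\rho^l$. So the product of the values of $a_0$ at steps $j$ and $j+l$ of the block has conditional mean at most $C\rho^{l/2}\pi(a^2)+C\rho^{j+l}$ in absolute value. Summing gives (6).

Given the states of the chain, the mean of $\xi_ka$ is an average of the $Da(\theta_t)$ with deterministic weights at most $C/b_k$. Apply (6) to $Da$, using $\pi((Da)^2)\le\xi(a^2)$. Given the states, the variance of $\xi_ka$ is at most $N_k^{-1}$ times the same average of $D(a^2)(\theta_t)$. By (a), that average has conditional mean at most $\Lambda\xi(a^2)+C/b_k$. This proves (7). ∎

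## Accuracy of the Estimated Normalizing Constant

Define

$$q_k(y)=\int f(y|\tau)\xi_k(d\tau),\qquad B_k(y,d\tau)=\frac{f(y|\tau)\xi_k(d\tau)}{q_k(y)},$$

and define $q$ and $B$ in the same way from $\xi$. By (4), the ratios $f/q_k$, $f/q$ and $q_k/q$ lie in $[\Lambda^{-1},\Lambda]$.

For a $\mathcal G_k$-measurable $\varphi$ with $|\varphi|\le C$, put

$$M_k(\varphi)=\frac1{N_k}\sum_i\{\varphi(y_i)-\mathbb E[\varphi(y_i)|\mathcal G_k,y_1,\dots,y_{i-1}]\}.$$

Condition (3), Azuma's inequality and orthogonality of martingale differences give

$$\frac1{N_k}\sum_i\varphi(y_i)=\int\varphi q_k\,d\mu+M_k(\varphi)+O(b_k^{-1}),\qquad \mathbb E[M_k(\varphi)^4|\mathcal G_k]\le Cb_k^{-2},\tag{8}$$

$$\mathbb E[M_k(\varphi)^2|\mathcal G_k]\le Cb_k^{-1}\int\varphi^2q\,d\mu+Cb_k^{-2}.\tag{9}$$

We split $\ell_k$ into a propagated error $d_k$ and fresh noise $z_k$. Put $d_1=\ell_1$, $z_1=0$, and

$$\Phi_k(\ell)=\log F\big(1/B_ke^{-\ell}\big),\qquad d_{k+1}=\Phi_k(\ell_k),\qquad z_{k+1}=\ell_{k+1}-d_{k+1}.$$

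By (4), $\operatorname{osc}d_k\le\log\Lambda$. The update (2) becomes

$$e^{z_{k+1}(\theta)}=\frac1{N_k}\sum_i\varphi_{k,\theta}(y_i),\qquad \varphi_{k,\theta}(y)=\frac{f(y|\theta)\,e^{-d_{k+1}(\theta)}}{q_k(y)\,(B_ke^{-\ell_k})(y)}.$$

Here $\Lambda^{-2}\le\varphi_{k,\theta}\le\Lambda^2$ and $\int\varphi_{k,\theta}q_k\,d\mu=1$. Therefore $|z_{k+1}|\le2\log\Lambda$, and (8) gives

$$z_{k+1}(\theta)=M_k(\varphi_{k,\theta})+O\big(M_k(\varphi_{k,\theta})^2+b_k^{-1}\big),\qquad \mathbb E[z_{k+1}(\theta)^4|\mathcal G_k]\le Cb_k^{-2}.\tag{10}$$

Fix $\theta^\circ\in\Theta$ and put $\bar\ell_k=\ell_k-d_k(\theta^\circ)$. Then $|\bar\ell_k|\le3\log\Lambda$.

**Theorem 3.** *(a) $\sup_\theta\|\bar\ell_k(\theta)\|_4\le Cb_k^{-1/2}$ and $\|\xi_k(\bar\ell_k^2)\|_2\le C/b_k$.*

*(b) For $k\ge2$ and every $\mathcal G_{k-1}$-measurable point $\theta'$,*

$$\mathbb E\|P_k^j(\theta',\cdot)-P^j(\theta',\cdot)\|\le Cjb_k^{-1/2}.$$

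*Proof.* We use a version of Birkhoff's contraction argument for positive kernels. Note that $\Phi_k(0)=0$ for every realization of $\xi_k$. The derivative of $\Phi_k$ at $\ell$ is the Markov kernel $F^\ell B^\ell$, where

$$F^\ell(\theta,dy)\propto\frac{f(y|\theta)\mu(dy)}{(B_ke^{-\ell})(y)},\qquad B^\ell(y,d\tau)\propto e^{-\ell(\tau)}B_k(y,d\tau).$$

By (4), $F^\ell(\theta,\cdot)\ge\Lambda^{-2}F^\ell(\theta^\circ,\cdot)$. So the derivative contracts oscillations by the factor $\rho$. If $\operatorname{osc}\ell\le\log\Lambda$, then also $B^\ell(y,\cdot)\le\Lambda^2\xi_k$.

Integrate the derivative along the segment from $0$ to $d_k$, and then along the segment from $d_k$ to $\ell_k$. On the second segment the oscillation is at most $\log\Lambda$. We obtain

$$\operatorname{osc}d_{k+1}\le\rho\operatorname{osc}d_k+2\Lambda^2\xi_k|z_k|.$$

Define $\Delta_1=\log\Lambda$ and $\Delta_{k+1}=\rho\Delta_k+2\Lambda^2\xi_k|z_k|$. Then $\Delta_{k+1}$ is $\mathcal G_k$-measurable, and $|\bar\ell_k|\le\Delta_k+|z_k|$.

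The points $\tau_i$ depend on $z_k$, but $z_k$ is $\mathcal F_k$-measurable, so (7) applies to $z_k^2$. Together with $\pi_kD\le\Lambda\xi$ and (10), it gives

$$\|\xi_k(z_k^2)\|_2\le\Lambda\|\xi(z_k^2)\|_2+C\{\mathbb E\,\xi(z_k^4)/b_k+b_k^{-2}\}^{1/2}\le C/b_k .$$

Thus $\|\Delta_{k+1}\|_4\le\rho\|\Delta_k\|_4+Cb_k^{-1/2}$, and (5) gives $\|\Delta_k\|_4\le Cb_k^{-1/2}$. This proves (a).

By (10), we also have $\mathbb E\,\zeta|\bar\ell_k|\le Cb_k^{-1/2}$ for every $\mathcal G_{k-1}$-measurable measure $\zeta$ of mass at most one. The map $v\mapsto1\wedge e^v$ is 1-Lipschitz, so

$$\|\zeta(P-P_k)\|\le2\zeta|\bar\ell_k|+2\zeta Q|\bar\ell_k|.$$

Apply this with $\zeta=P^i(\theta',\cdot)$ in the identity $P^j-P_k^j=\sum_{i<j}P^i(P-P_k)P_k^{j-1-i}$. This proves (b). ∎

Since $\bar\ell_k$ is bounded, $|d\pi_k/d\pi-1|\le C(|\bar\ell_k|+\pi|\bar\ell_k|)$. Combining this with Cauchy-Schwarz and (7), every $\mathcal F_k$-measurable $a$ with $|a|\le C$ satisfies

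$$\mathbb E[(\xi_ka-\xi a)^2|\mathcal F_k]\le C\xi(a^2)\{b_k^{-1}+\pi(\bar\ell_k^2)\}+Cb_k^{-2}.\tag{11}$$

In particular, $\|\xi_ka-\xi a\|_2\le Cb_k^{-1/2}$.

*Birkhoff (1957), Trans. Amer. Math. Soc. 85, 219-227.*

## Linearization of the Adaptation

Let $S=FB$. This is the data augmentation kernel that draws $y$ from $f(\cdot|\theta)$ and then draws a new parameter from the posterior for $y$ under the prior $\xi$.

**Theorem 4.** *We have*

$$\ell_{k+1}(\theta)=S\ell_k(\theta)+M_k\big(f(\cdot|\theta)/q\big)+R_k(\theta),\qquad\sup_\theta\|R_k(\theta)\|_2\le C/b_k .$$

*Proof.* For a probability $\zeta$ and $|a|\le C$, we have $|\log\zeta(e^a)-\zeta(a)|\le C\zeta(a^2)$. Put $v=-\log B_ke^{-\bar\ell_k}$. Since $B_k\le\Lambda\xi_k$,

$$v=B_k\bar\ell_k+O(\xi_k(\bar\ell_k^2)),\qquad v^2\le C\xi_k(\bar\ell_k^2).$$

Applying the same inequality to $F$ gives

$$d_{k+1}-d_k(\theta^\circ)=\log Fe^{v}=FB_k\bar\ell_k+O(\xi_k(\bar\ell_k^2)).\tag{12}$$

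The last term has $L^2$ norm $O(1/b_k)$ by Theorem 3.

Next we replace $B_k$ by $B$. For fixed $y$, let

$$a_y(\tau)=\frac{f(y|\tau)}{q(y)}\{\bar\ell_k(\tau)-B\bar\ell_k(y)\}.$$

This function is bounded and $\mathcal F_k$-measurable, with $\xi a_y=0$ and $\xi(a_y^2)\le C\xi(\bar\ell_k^2)$. Moreover,

$$(B_k-B)\bar\ell_k(y)=\frac{q(y)}{q_k(y)}\,\xi_ka_y .$$

By (11) and Theorem 3(a), this has $L^2$ norm at most $C/b_k$, uniformly in $y$. Minkowski's inequality and (12) now give $\|d_{k+1}(\theta)-S\ell_k(\theta)\|_2\le C/b_k$.

It remains to treat $z_{k+1}$. We have

$$\varphi_{k,\theta}(y)=\frac{f(y|\theta)}{q(y)}\cdot\frac{q(y)}{q_k(y)}\cdot\frac{e^{v(y)}}{Fe^v(\theta)} .$$

The last two factors are bounded. Each is within $Cb_k^{-1/2}$ of $1$ in $L^2$, uniformly in $y$ and $\theta$. For the middle factor, use (11) with $a=f(y|\cdot)/q(y)$. For the last, use $v^2\le C\xi_k(\bar\ell_k^2)$. Hence (9) gives $\|M_k(\varphi_{k,\theta}-f(\cdot|\theta)/q)\|_2\le C/b_k$. Now (8) and (10) finish the proof. ∎

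## The Variance Due to Simulation

Let $\bar h=h-\pi h$ and $\lambda=\bar h\,\pi$, a signed measure of total mass zero. By (4), $S(\theta,\cdot)\ge\Lambda^{-1}S(\theta^\circ,\cdot)$, so $\|\lambda S^j\|\le2\rho^j$. Define

$$\gamma=\sum_{j\ge0}\lambda S^j,\qquad\psi(y)=\int\frac{f(y|\theta)}{q(y)}\,\gamma(d\theta).$$

Then $\gamma$ has mass zero and $\gamma-\gamma S=\lambda$. Both $\|\gamma\|$ and $|\psi|$ are bounded by constants depending only on $\Lambda$.

**Theorem 5.** *$V_\xi(h)=I_\xi(\psi)$. For the default design $\xi=\pi$,*

$$V_\pi(h)=\sum_{j\ge1}\pi(\bar h\,S^j\bar h).$$

*Proof.* For bounded $s$, Fubini's theorem gives $\xi(F(s\psi))=\gamma(Fs)$ and $\xi(Fs\cdot F\psi)=\gamma(SFs)$. Therefore

$$\int\mathrm{Cov}_\theta(s,\psi)\,\xi(d\theta)=\lambda(Fs)=L(s).$$

By Cauchy-Schwarz, the first supremum in (1) is attained at $s=\psi$ and equals $I_\xi(\psi)=L(\psi)$. If $\xi=\pi$, then $S$ is $\pi$-reversible. In that case $\psi=B\sum_{j\ge0}S^j\bar h$ and $F\psi=\sum_{j\ge1}S^j\bar h$. ∎

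## Convergence of the Bridged AMCMH Algorithm

Write $\hat h_n=n^{-1}\sum_{t=1}^nh(\theta_t)$ and $\sigma_P^2(h)=\pi(\bar h^2)+2\sum_{j\ge1}\pi(\bar hP^j\bar h)$.

**Theorem 6.** *Assume $(B_1)$-$(B_4)$, and let $|h|\le1$.*

*(i) The algorithm is ergodic. For $t=n_{k-1}+j$ with $1\le j\le b_k$,*

$$\|\mathcal L(\theta_t)-\pi\|\le C/b_k+C\min\{\rho^j,\ jb_k^{-1/2}\}.$$

*(ii) $\hat h_n\to\pi(h)$ almost surely.*

*(iii) With $\sigma^2=\sigma_P^2(h)+V_\xi(h)/m$,*

$$\sqrt n\,(\hat h_n-\pi h)\Rightarrow N(0,\sigma^2),\qquad n\,\mathbb E(\hat h_n-\pi h)^2\to\sigma^2,\qquad\sqrt n\,(\mathbb E\hat h_n-\pi h)\to0 .$$

*The last two limits hold at rates that depend only on $\Lambda,r,\varepsilon,c_0,m$ and $(b_k)$.*

For example, $b_k=\lceil e^{\sqrt k}\rceil$ gives $b_k\asymp n_k/\log n_k$. The bound in (i) is then $O(t^{-1}\log t)$ outside the first $O(\log t)$ iterations of each block, and $O(t^{-1/2}\log^{3/2}t)$ throughout.

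*Proof.* Expanding $\pi_kh-\pi h=\pi(\bar he^{-\bar\ell_k})/\pi(e^{-\bar\ell_k})$ gives

$$\pi_kh-\pi h=-\lambda(\ell_k)+O(\pi(\bar\ell_k^2)).\tag{13}$$

By Theorem 3, the last term has $L^2$ norm $O(1/b_k)$.

*Part (i).* Iterate Theorem 4, apply $\lambda$ and take expectations. The terms $M_j$ have mean zero, so (5) gives

$$|\mathbb E\lambda(\ell_k)|\le C\rho^{k-1}+C\sum_{j<k}\rho^{k-1-j}/b_j\le C/b_k .$$

This holds for all $|h|\le1$. With (13) and Theorem 2(a), it yields $\|\mathcal L(\theta_t)-\pi\|\le C/b_k+C\rho^j$.

In particular, for $k\ge2$ the law of $\theta_{n_{k-1}}$ is within $C/b_k$ of $\pi$. That point is $\mathcal G_{k-1}$-measurable, so Theorem 3(b) gives the bound $C/b_k+Cjb_k^{-1/2}$. The case $k=1$ is covered by enlarging $C$.

*Part (iii): the moving target.* Theorem 4 and $\lambda=\gamma-\gamma S$ give

$$\lambda(\ell_k)=\gamma(\ell_k)-\gamma(\ell_{k+1})+M_k(\psi)+\gamma(R_k).$$

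With $b_0=0$, summation by parts gives

$$\sum_{k\le K}b_k\{\gamma(\ell_k)-\gamma(\ell_{k+1})\}=\sum_{k\le K}(b_k-b_{k-1})\gamma(\ell_k)-b_K\gamma(\ell_{K+1}).$$

Since $\gamma$ has mass zero, $\|\gamma(\ell_k)\|_2\le Cb_k^{-1/2}$. Also $(b_k-b_{k-1})b_k^{-1/2}\le2(\sqrt{b_k}-\sqrt{b_{k-1}})$. So the last display has $L^2$ norm at most $C\sqrt{b_K}$. This is the cancellation behind Polyak-Ruppert averaging, performed here by the ergodic average itself. With (13), we obtain

$$\Big\|\sum_{k\le K}b_k(\pi_kh-\pi h)+\sum_{k\le K}b_kM_k(\psi)\Big\|_2\le C(K+\sqrt{b_K}).\tag{14}$$

*Part (iii): the martingale.* We use the standard Poisson equation decomposition (Andrieu and Moulines, 2006). The function $H_k=\sum_{j\ge0}(P_k^jh-\pi_kh)$ is bounded by $C$ and solves $H_k-P_kH_k=h-\pi_kh$. Put

$$Z_K=\sum_{k\le K}\Big[\sum_{t=n_{k-1}+1}^{n_k}\{H_k(\theta_t)-P_kH_k(\theta_{t-1})\}-b_kM_k(\psi)\Big].$$

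Let $n_K\le n<n_{K+1}$. Telescoping within each complete block leaves an error $O(1)$ per block. The incomplete block contributes at most $C\sqrt{b_{K+1}}$ in $L^2$, by (6), (13) and Theorem 3(a). Hence (14) and (5) give

$$\|n(\hat h_n-\pi h)-Z_K\|_2\le C(K+\sqrt{b_{K+1}})=o(\sqrt n).\tag{15}$$

In each block, reveal the states one at a time, then all the $\tau_i$, and then the $y_i$ one at a time. In this order, $Z_K$ is a sum of martingale differences bounded by $C$.

*Part (iii): the variance.* The state increments in block $k$ have conditional variances $W_k(\theta_{t-1})$, where $W_k=P_k(H_k^2)-(P_kH_k)^2$. We have $\pi_kW_k=\sigma^2_{P_k}(h)$, the asymptotic variance of the stationary $P_k$-chain. By (6), these conditional variances sum to $b_k\sigma_{P_k}^2(h)$, up to $O(\sqrt{b_k})$ in $L^2$.

The lag-$j$ stationary autocovariances under $P_k$ and $P$ are both $O(\rho^j)$. By Theorem 3, they differ by at most $C(j+1)b_k^{-1/2}$ in $L^1$. Therefore

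$$\mathbb E|\sigma_{P_k}^2(h)-\sigma_P^2(h)|\le C\sum_{j\ge0}\min\{\rho^j,(j+1)b_k^{-1/2}\}\to0 .$$

By (3), the auxiliary increments in block $k$ have conditional variances summing to

$$\frac{b_k^2}{N_k}\{I_{\xi_k}(\psi)+O(b_k^{-1})\}.$$

By (11) and Theorem 5, this equals $b_kV_\xi(h)/m$, up to $O(\sqrt{b_k})$ in $L^2$.

The total conditional variance of $Z_K$, divided by $n_K$, thus tends to $\sigma^2$ in $L^1$. Since the increments are bounded, the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $Z_K/\sqrt{n_K}\Rightarrow N(0,\sigma^2)$. Also $\mathbb EZ_K=0$ and $\mathbb EZ_K^2/n_K\to\sigma^2$. Now (15) and $n_K/n\to1$ prove (iii). Every estimate used depends only on the stated constants.

*Part (ii).* By (iii), $\sum_j\mathbb E(\hat h_{j^2}-\pi h)^2<\infty$, so $\hat h_{j^2}\to\pi h$ almost surely. Since $h$ is bounded, the whole sequence converges. ∎

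*Hall and Heyde (1980), Martingale Limit Theory and Its Application. Polyak and Juditsky (1992), SIAM J. Control Optim. 30, 838-855. Andrieu and Moulines (2006), Ann. Appl. Probab. 16, 1462-1505.*

## A Lower Bound for All Simulation-Based Algorithms

Fix $g$, $x$, $\pi_0$ and $Q$. Let $\mathcal M$ be the class of $\sigma$-finite base measures with $0<\kappa<\infty$. We mark dependence on the base measure by an index.

An *$N$-sample procedure* has a random seed. For $i=1,\dots,N$ it chooses $\tau_i$ as a measurable function of the seed and $y_1,\dots,y_{i-1}$, and receives an exact draw $y_i\sim f_\mu(\cdot|\tau_i)$. It then returns an estimate $T_N$. It may compute with $g,x,\pi_0$ and $Q$ without limit, but has no other access to $\mu$. With exact draws, the exchange algorithm, MCMH, AMCMH and bridged AMCMH are of this kind when stopped at the budget.

Let $\delta_N\to0$ with $\delta_N\sqrt N\to\infty$. Put $\mathcal M_N=\{e^s\mu:\sup|s|\le\delta_N\}$ and

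$$\mathcal R_N(T_N)=N\sup_{\mu'\in\mathcal M_N}\mathbb E_{\mu'}(T_N-\pi^{\mu'}h)^2 .$$

**Theorem 7.** *Assume $(B_1)$. Every sequence of $N$-sample procedures satisfies*

$$\liminf_N\mathcal R_N(T_N)\ge V_*(h).$$

*Suppose also that $\mathbb E_{\mu'}N^{-1}\sum_ia(\tau_i)\to\xi(a)$ uniformly over $\mathcal M_N$, for each bounded measurable $a$. Then $\liminf_N\mathcal R_N(T_N)\ge V_\xi(h)$.*

*Proof.* Fix $s$ with $|s|\le1$, and let $\mu_u=e^{us}\mu$ for $|u|\le\delta_N$. The target is

$$\Psi(u)=\frac{\pi(h/Fe^{us})}{\pi(1/Fe^{us})}.$$

It is continuously differentiable, with $\Psi'(0)=-L(s)$.

The likelihood ratio of the seed and the draws, relative to $u=0$, is $\prod_ie^{us(y_i)}/Fe^{us}(\tau_i)$. It is positive and smooth in $u$, with bounded derivative. Its score is a sum of martingale differences, the $i$-th being $s(y_i)$ minus its conditional mean. Since $f_{\mu_u}\mu_u\le e^{2\delta_N}f\mu$, the Fisher information satisfies

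$$\mathcal I_N(u)\le e^{2\delta_N}\sum_i\mathbb E_{\mu_u}\mathrm{Var}_{\tau_i}(s).\tag{16}$$

Give $u$ the density $p_N(u)=\frac{15}{16\delta_N}(1-u^2/\delta_N^2)^2$ on $[-\delta_N,\delta_N]$. Its Fisher information is $10/\delta_N^2=o(N)$. The van Trees inequality (Gill and Levit, 1995) states that

$$\int\mathbb E_{\mu_u}(T_N-\Psi(u))^2p_N(u)\,du\ge\frac{(\int\Psi'p_N)^2}{\int\mathcal I_Np_N+10/\delta_N^2}.$$

The numerator tends to $L(s)^2$. By (16), the denominator is at most $N\{\sup_\theta\mathrm{Var}_\theta(s)+o(1)\}$. Under the extra hypothesis it is at most $N\{I_\xi(s)+o(1)\}$. Take the supremum over $s$. ∎

By Theorem 6, bridged AMCMH has variance $m\sigma_P^2(h)+V_\xi(h)$ per simulation. This approaches the bound for its own design as $m\to0$. It remains to choose the design without knowing $\mu$.

*Gill and Levit (1995), Bernoulli 1, 59-79.*

## Attaining the Lower Bound

We add one assumption.

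- $(B_5)$ $\Theta$ is a compact metric space, and $\sup_y|U(y,\theta')-U(y,\theta)|\to0$ as $\theta'\to\theta$.

**Theorem 8.** *Assume $(B_1)$, $(B_2)$ and $(B_5)$, and fix $h$ with $|h|\le1$. Then $\min_\xi V_\xi(h)=V_*(h)$. There are $N$-sample procedures $T_N$, each an ergodic average of bridged AMCMH with $m$ depending on $N$ and the design chosen by a pilot run, such that*

$$\sup_{\mu\in\mathcal M}\big|N\,\mathbb E_\mu(T_N-\pi^\mu h)^2-V_*^\mu(h)\big|\to0 .$$

*For these procedures, $\mathcal R_N(T_N)\to V_*^\mu(h)$ at every $\mu\in\mathcal M$.*

*Proof.* By scaling $s$, we have $V_\xi=\sup_s\{2L(s)-I_\xi(s)\}$. The expression in braces is concave in $s$. By $(B_5)$, it is affine and weakly continuous on the compact convex set of designs. Fan's minimax theorem therefore gives

$$\min_\xi V_\xi=\sup_s\{2L(s)-\sup_\theta\mathrm{Var}_\theta(s)\}=V_* .$$

This is a duality of the type used by Elfving (1952) in optimal design.

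*Uniformity.* Condition $(B_1)$ does not involve $\mu$. For $\mu'\in\mathcal M$, (4) gives $\operatorname{osc}\log(\kappa_{\mu'}/\kappa_\mu)\le\log\Lambda$. So $(B_2)$ holds throughout $\mathcal M$ with $\varepsilon\Lambda^{-r}$ in place of $\varepsilon$. The moment limits in Theorem 6(iii) are thus uniform over $\mathcal M$. Moreover, $\sigma_P^2$ and $V_\xi$ are bounded by a constant depending only on $\Lambda,r,\varepsilon$. Below, $C$ denotes constants of this kind.

*A finite set of designs.* Fix $\delta\in(0,1)$. By $(B_5)$, there is a Borel partition $E_1,\dots,E_J$ of $\Theta$, with points $\tau^j$, such that $f_\mu(\cdot|\tau^j)\ge e^{-\delta}f_\mu(\cdot|\theta)$ for all $\theta\in E_j$ and all $\mu$. Since a variance is a minimal mean square, $\mathrm{Var}_{\tau^j}(s)\ge e^{-\delta}\mathrm{Var}_\theta(s)$.

Given $\xi$, let $\xi'$ put on $\tau^j$ a mass proportional to $\lceil l\,\xi(E_j)\rceil$, where $l=\lceil J/\delta\rceil$. This mass is at least $e^{-\delta}\xi(E_j)$. Hence $V_{\xi'}\le e^{2\delta}V_\xi$. The designs $\xi'$ form a finite set $\Xi$ that does not depend on $\mu$, and

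$$\min_{\xi\in\Xi}V_\xi^\mu\le V_*^\mu+C\delta\qquad\text{for all }\mu\in\mathcal M .$$

*The pilot.* Run the algorithm with $b_k=k^2$, $m=\delta$ and the constant kernel $D=\xi$. Let $T_{N,\xi}$ be the average over as many complete blocks as $N$ draws allow. By Theorem 6(iii), both $N$ times its mean squared error and $N$ times its variance tend to $\delta\sigma_P^2+V_\xi$, uniformly in $\mu$.

Choose $N_0$ so that $|N_0\mathrm{Var}(T_{N_0,\xi})-V_\xi|\le C\delta$ for all $\xi\in\Xi$ and all $\mu$. Generate independent copies of each $T_{N_0,\xi}$, and let $\hat V_\xi$ be $N_0$ times their sample variance. Since $|T_{N_0,\xi}|\le1$, a number of copies independent of $\mu$ ensures $\mathbb E\max_{\xi\in\Xi}|\hat V_\xi-V_\xi|\le C\delta$. A minimizer $\hat\xi$ of $\hat V_\xi$ then satisfies

$$V_*\le\mathbb EV_{\hat\xi}\le V_*+C\delta .$$

*The main run.* The cost of the pilot does not depend on $N$. Spend the remaining draws on a fresh run with design $\hat\xi$, and call its average $T_N^\delta$. Since $\Xi$ is finite, there is $N(\delta)$ such that

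$$\sup_{\mu\in\mathcal M}\big|N\,\mathbb E_\mu(T_N^\delta-\pi^\mu h)^2-V_*^\mu\big|\le C\delta\qquad\text{for }N\ge N(\delta).$$

Letting $\delta$ decrease to zero slowly enough with $N$ gives the uniform limit.

*Continuity of $V_*$.* Let $\mu'\in\mathcal M_N$. Passing from $\mu$ to $\mu'$ changes each $\mathrm{Var}_\theta(s)$, and the density of the joint law $\pi(d\theta)f(y|\theta)\mu(dy)$, by a factor $e^{O(\delta_N)}$. Now $L(s)$ is the covariance of $h(\theta)$ and $s(y)$ under this joint law. Centering $s$ at $Fs(\theta^\circ)$ and using (4) gives

$$|L^{\mu'}(s)-L^\mu(s)|\le C\delta_N\mathrm{Var}_{\theta^\circ}(s)^{1/2}.$$

Thus $V_*^{\mu'}\to V_*^\mu$ uniformly over $\mathcal M_N$, and the last claim follows. ∎

*Elfving (1952), Ann. Math. Statist. 23, 255-262. Fan (1953), Proc. Natl. Acad. Sci. 39, 42-47.*

## Spatial Autologistic Model

Consider spins $y_i\in\{-1,1\}$ on a finite graph, with

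$$g(y,\theta)=\exp\Big\{\theta^{(1)}\sum_iy_i+\theta^{(2)}\sum_{\text{edges }ij}y_iy_j\Big\},$$

and the uniform prior on $\Theta=[-1,1]\times[0,1]$. The two statistics are bounded, so $(B_1)$ and $(B_5)$ hold. A Gaussian random walk proposal satisfies $(B_2)$ with $r=1$.

The single-site conditional probabilities are bounded below uniformly on $\Theta$. Hence $\lceil\log^2b_k\rceil$ Gibbs sweeps per auxiliary sample give $(B_3)$, and Theorem 6 holds without perfect sampling. With exact draws, Theorems 7 and 8 apply as well.

Samples with equal values of the two statistics can be merged in (2). The number of evaluations of $g$ per iteration then stays bounded, however long the run.

## Discussion

- The failure in Theorem 1 comes from resampling within batches of fixed size. Storing more batches reduces the noise of this step but not its bias. The update (2) avoids the problem because its noiseless version leaves the true $\kappa$ fixed wherever the simulations are placed.

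- The gain per simulation can be large. In the model of Theorem 1 with $h=1_E$, formula (1) gives $V_*(h)=16/2401$, attained by any design outside $E$. Under the exchange algorithm with the uniform proposal, $1_E(\theta_t)$ is a two-state chain with switching probabilities $1/2$ and $3/8$. Its asymptotic variance is $756/2401$ per iteration, and half of its iterations need a draw.

- Optimality here counts simulations only. It does not cover methods that use the structure of $\mu$, such as exact summation on a small lattice. The pilot in Theorem 8 shows that the bound can be reached without knowing $\mu$; it is not tuned for practice.

- The constants $C$ grow with $\Lambda$, which can be exponential in the size of a lattice, although the limiting variances do not involve $\Lambda$. We have not treated unbounded likelihood ratios or unbounded functions $h$.
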